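# The orthant has the smallest solid angle among self-dual cones

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 52A40, 52A55, 52A41, 60E15.

*Key words and phrases.* Self-dual cone, solid angle, inradius, constant width, Gaussian measure, Hamiltonian flow.

**Abstract.** We prove that a self-dual cone in $\mathbb R^n$ fills at least the fraction $2^{-n}$ of the space, with equality only for congruent copies of the nonnegative orthant. The same holds for every closed convex cone that contains its dual, and the excess over $2^{-n}$ is bounded from below in terms of the inradius. This solves the spherical Blaschke–Lebesgue and Pál problems for the width $\pi/2$ in every dimension. The proof goes through a sharp inequality between the solid angles of an arbitrary closed convex cone, its dual, and their intersection. That inequality extends to convex functions and their conjugates.

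## 1 Introduction

Henrion and Seeger [11] compute the inradius of many convex cones of practical interest. They observe that a self-dual simplicial cone in $\mathbb R^n$ has inradius $1/\sqrt n$, and they exhibit a self-dual polyhedral cone whose inradius is larger. Self-duality therefore does not fix the size of a cone. How small can a self-dual cone be? For the inradius the answer comes from Jung's theorem; related extremal questions are studied in [12]. This paper gives the answer for the volume.

We write $\mathbb B_n$ and $\mathbb S^{n-1}$ for the closed unit ball and the unit sphere of $\mathbb R^n$. All cones are closed and convex. A cone is *solid* if its interior is nonempty, and *orthogonal* if it is generated by an orthonormal basis. The dual of a cone $K$ is
$$K^+=\{v\in\mathbb R^n:\langle v,x\rangle\ge 0\ \text{ for all }x\in K\}.$$
We call $K$ *self-dual* if $K^+=K$ and *superdual* if $K^+\subset K$. For a solid cone $K\ne\mathbb R^n$, the *inradius* $\rho(K)\in\,]0,1]$ is the largest radius of a ball contained in $K$ and centered at a unit vector. The center of that ball is the *incenter*. The symbols $G,G'$ always denote independent standard Gaussian vectors in $\mathbb R^n$.

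**Definition 1.1.** The *solid angle* of a cone $K$ is
$$\omega(K)=\frac{\operatorname{vol}(K\cap\mathbb B_n)}{\operatorname{vol}(\mathbb B_n)}=\mathbf P(G\in K).$$

Closed formulas for solid angles are rare; see [10] for methods of computation. Our main result is the following.

**Theorem 1.2.** *Let $K\neq\mathbb R^n$ be a superdual cone in $\mathbb R^n$. Then $K$ is solid, the number $\kappa=\sqrt n\,\rho(K)$ is at least $1$, and*
$$\omega(K)\ \ge\ \frac{e^{\kappa-1}}{\kappa}\,2^{-n}\ \ge\ 2^{-n}. \tag{1}$$
*Furthermore, $\omega(K)=2^{-n}$ if and only if $K$ is orthogonal.*

The theorem has a classical geometric meaning. Self-dual cones cut out on the sphere the convex bodies of constant width $\pi/2$. Minimizing the volume among bodies of a given constant width is the Blaschke–Lebesgue problem, and minimizing it among bodies of a given minimal width is Pál's problem. On $\mathbb S^2$, for widths up to $\pi/2$, these problems were solved by Leichtweiss [16] and by Bezdek and Blekherman [6], respectively. This covers the bound $\omega(K)\ge2^{-n}$ for $n=3$.

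Higher dimensions are discussed by Bezdek [5] and Kalai [13]. In Euclidean space, exponential lower and upper estimates are due to Schramm [20] and to Arman, Bondarenko, Nazarov, Prymak and Radchenko [1]. To our knowledge, the least solid angle of a self-dual cone was not known for any $n\ge4$.

Classical tools lose an exponential factor or more. The revolution cone generated by a ball of radius $1/\sqrt n$ has solid angle of order $n^{-n/2}$. A better estimate comes from Moreau's decomposition, which gives $\mathbb B_n\subset C-C$ for $C=K\cap\mathbb B_n$. The Rogers–Shephard inequality [19] then yields $\omega(K)\ge\binom{2n}{n}^{-1}$, which is roughly $4^{-n}$.

We deduce Theorem 1.2 from a monotonicity principle that requires no self-duality. For cones $K,L$ and $\theta\in\,]0,\pi]$, put
$$G_\theta=-(\cos\theta)\,G+(\sin\theta)\,G',\qquad p_{K,L}(\theta)=\mathbf P(G\in K,\ G_\theta\in L).$$
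Thus $p_{K,L}(\pi/2)=\omega(K)\,\omega(L)$ and $p_{K,L}(\pi)=\omega(K\cap L)$.

**Example 1.3.** Let $K=L=\mathbb R^n_+$. The event above confines each of the independent planar vectors $(G_i,G_i')$ to a sector of angle $\theta$. Hence $p_{K,L}(\theta)=(\theta/2\pi)^n$.**Theorem 1.4.** *Let $K,L$ be cones in $\mathbb R^n$ with $K^+\subset L$. Then $\theta^{-n}p_{K,L}(\theta)$ is nonincreasing on $]0,\pi]$. In particular,*
$$\omega(K\cap L)\le 2^n\,\omega(K)\,\omega(L). \tag{2}$$

Under the same hypothesis, Slepian's lemma [21] says that $p_{K,L}$ is nondecreasing, so that $\omega(K\cap L)\ge\omega(K)\omega(L)$. Theorem 1.4 is a converse, and Example 1.3 shows that it is sharp. One may take $L=K^+$ for an arbitrary cone $K$. In that form, (2) extends to the Legendre–Fenchel conjugate.

**Theorem 1.5.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, convex and lower-semicontinuous. Then*
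$$\mathbf E\,e^{-[f(G)+f^*(-G)]/2}\ \le\ 2^n\ \mathbf E\,e^{-f(G)}\ \mathbf E\,e^{-f^*(G)}. \tag{3}$$

The idea of the proofs is to write the logarithmic derivative of $p_{K,L}$ as an average with respect to a Gibbs measure on $K\times L$. After the boundaries are softened, this measure is invariant under a Hamiltonian flow. The average can then be estimated along each trajectory separately, over a time interval of length exactly $\theta$.

Differentiation with respect to the correlation is the classical device behind [21]. Hamiltonian dynamics on the product of a convex body and its polar was linked to volume estimates by Artstein-Avidan, Karasev and Ostrover [2], by means of symplectic capacities. Our argument uses no capacities. It rests on the identity in Lemma 2.1.

## 2 An inequality for Gibbs measures

By a *potential* we mean a differentiable convex function on $\mathbb R^n$ whose gradient is globally Lipschitz. A potential has an affine minorant and grows at most quadratically.

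Fix two potentials $U,V$ and an angle $\theta\in\,]0,\pi[$. We write $c=\cos\theta$, $s=\sin\theta$ and
$$q_\theta(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2+c\,\langle x,y\rangle,\qquad H(x,y)=q_\theta(x,y)+U(x)+V(y).$$
The form $q_\theta$ is positive definite. Hence there is a probability measure on $\mathbb R^{2n}$ with density proportional to $e^{-H}$, and all its moments are finite. We denote its expectation by $\mathbf E_H$.

### 2.1 An identity along trajectories

Consider the Hamiltonian system
$$\begin{aligned}
s\,x'&=\ \ \,\nabla_yH=\ \ \,y+cx+\nabla V(y),\\
s\,y'&=-\nabla_xH=-x-cy-\nabla U(x).
\end{aligned} \tag{4}$$
Its right-hand side is globally Lipschitz, so its solutions exist for all times and are of class $C^1$. We test them against the functions
$$a(t)=\sin t,\qquad b(t)=\sin(\theta-t).$$
These are nonnegative on $[0,\theta]$ and satisfy
$$s\,a'=b+ca,\qquad s\,b'=-a-cb,\qquad a(0)=b(\theta)=0. \tag{5}$$

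**Lemma 2.1.** *Let $(x(t),y(t))$ solve (4), and put $u(t)=\nabla U(x(t))$, $v(t)=\nabla V(y(t))$. Then*
$$\begin{aligned}
&s\int_0^\theta\Big(ab\,\|x\|^2-b^2\langle x,y\rangle-ab\,\langle y,v\rangle\Big)dt\\
&\qquad=\frac12\Big\|\int_0^\theta(by-ax)\,dt\Big\|^2+\int_0^\theta\!\!\int_0^t a(r)\,b(t)\,\langle u(r),v(t)\rangle\,dr\,dt .
\end{aligned} \tag{6}$$

*Proof.* Let $F(t)=\int_0^t(by-ax)\,dr$. From (4) and (5),
$$\begin{aligned}
s\,(ay)'&=(b+ca)y-a(x+cy+u)=F'-au,\\
s\,(bx)'&=-(a+cb)x+b(y+cx+v)=F'+bv .
\end{aligned}$$
Since $a(0)=0$, the first line gives $\int_0^t au\,dr=F(t)-s\,a(t)y(t)$. The double integral in (6) is therefore equal to
$$\int_0^\theta\langle F,bv\rangle\,dt-s\int_0^\theta ab\,\langle y,v\rangle\,dt .$$
In the first of these integrals, substitute $bv=s(bx)'-F'$ and integrate by parts. The boundary term $\langle F,bx\rangle$ vanishes at both ends, because $F(0)=0$ and $b(\theta)=0$. Thus
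$$\begin{aligned}
\int_0^\theta\langle F,bv\rangle\,dt&=-s\int_0^\theta\langle F',bx\rangle\,dt-\tfrac12\|F(\theta)\|^2\\
&=s\int_0^\theta\big(ab\,\|x\|^2-b^2\langle x,y\rangle\big)\,dt-\tfrac12\|F(\theta)\|^2 .
\end{aligned}$$
The last two displays give (6). $\square$

**Remark 2.2.** The weights come from the extremal cone. By (5), the pair $(a,b)$ solves (4) for $n=1$ and $U=V=0$. It crosses the quadrant $\mathbb R_+\times\mathbb R_+$ from one side to the other in time $\theta$.

### 2.2 Averaging over the initial point

**Lemma 2.3.** *The flow of (4) preserves the measure $e^{-H}\,dx\,dy$.*

*Proof.* The function $H$ is constant along trajectories, so it suffices to show that Lebesgue measure is preserved. For smooth $U,V$ this is Liouville's theorem. In general, mollify $U$ and $V$. The mollified gradients have a common Lipschitz constant and converge uniformly. By Gronwall's lemma, the time-$t$ maps of the mollified systems converge uniformly to the time-$t$ map of (4), which is a homeomorphism of $\mathbb R^{2n}$. Testing against continuous functions of compact support shows that this map preserves Lebesgue measure too. $\square$

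Put
$$\tau(\theta)=\frac1\theta-\cot\theta=\frac{d}{d\theta}\log\frac{\theta}{\sin\theta}.$$
This function is positive on $]0,\pi[$. In the next proposition, the case $\varepsilon=0$ is the one needed for cones.

**Proposition 2.4.** *Let $\varepsilon\ge0$, and suppose that for all $x,y\in\mathbb R^n$*
$$\langle\nabla U(x),\nabla V(y)\rangle\ \ge\ -\varepsilon\,\big[\langle x,\nabla U(x)\rangle-U(x)+\langle y,\nabla V(y)\rangle-V(y)\big]. \tag{7}$$
*Set $W=\mathbf E_H[\langle x,\nabla U(x)\rangle+\langle y,\nabla V(y)\rangle]$ and $M=\mathbf E_H[U(x)+V(y)]$. Then*
$$s\,\mathbf E_H\langle x,y\rangle\ \le\ \tau(\theta)\,(n-W)+\varepsilon\,\frac{2-2c-\theta s}{\theta s^2}\,(W-M). \tag{8}$$

*Proof.* We need the elementary integrals
$$I_1=\int_0^\theta b^2\,dt=\frac{\theta-sc}{2},\qquad I_2=\int_0^\theta ab\,dt=\frac{s-\theta c}{2},$$
$$I_3=\int_0^\theta\!\!\int_0^t a(r)b(t)\,dr\,dt=1-c-\frac{\theta s}{2}.$$
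Choose the initial point of (4) at random, with density proportional to $e^{-H}$. By Lemma 2.3, $(x(t),y(t))$ has this same law for every $t$. All terms of (6) are then integrable, since $\nabla U$ and $\nabla V$ grow at most linearly. Applying (7) to the pair $(x(r),y(t))$, we see that the expectation of $\langle u(r),v(t)\rangle$ is at least $-\varepsilon(W-M)$.

Take expectations in (6) and discard the square. Since $a,b\ge0$, we obtain
$$s\Big(I_2\,\mathbf E_H\|x\|^2-I_1\,\mathbf E_H\langle x,y\rangle-I_2\,\mathbf E_H\langle y,\nabla V(y)\rangle\Big)\ \ge\ -\varepsilon I_3\,(W-M).$$
Integration by parts gives $\mathbf E_H\langle x,\nabla_xH\rangle=n$, that is,
$$\mathbf E_H\|x\|^2=n-c\,\mathbf E_H\langle x,y\rangle-\mathbf E_H\langle x,\nabla U(x)\rangle .$$
Consequently,
$$(I_1+cI_2)\,s\,\mathbf E_H\langle x,y\rangle\ \le\ sI_2\,(n-W)+\varepsilon I_3\,(W-M).$$
Division by $I_1+cI_2=\theta s^2/2$ yields (8). $\square$

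## 3 Cones in $\mathbb R^n$

To a cone $K$ and an integer $k\ge1$ we attach the potential
$$U_{K,k}(x)=\tfrac k2\operatorname{dist}[x,K]^2 .$$
Its gradient is $k(x-\Pi_Kx)$, where $\Pi_K$ is the metric projection onto $K$. Moreau's decomposition shows that
$$-\nabla U_{K,k}(x)\in K^+,\qquad \langle x,\nabla U_{K,k}(x)\rangle=2\,U_{K,k}(x)\ge0. \tag{9}$$
As $k\to\infty$, the function $e^{-U_{K,k}}$ decreases pointwise to the characteristic function of $K$.

### 3.1 Pairs of cones

*Proof of Theorem 1.4.* If one of the cones is not solid, then $p_{K,L}$ vanishes identically. So assume that both are solid. For $\theta\in\,]0,\pi[$, let
$$Z(\theta)=\int_{K\times L}e^{-q_\theta(x,y)}\,dx\,dy>0 .$$

Take $U=U_{K,k}$ and $V=U_{L,k}$. The inclusion $K^+\subset L$ means that $\langle v,w\rangle\ge0$ for all $v\in K^+$ and $w\in L^+$. By (9), condition (7) holds with $\varepsilon=0$, and $W\ge0$. Proposition 2.4 gives $s\,\mathbf E_H\langle x,y\rangle\le n\tau(\theta)$. Letting $k\to\infty$ and using dominated convergence, we get
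$$\frac{Z'(\theta)}{Z(\theta)}=\frac{s}{Z(\theta)}\int_{K\times L}\langle x,y\rangle\,e^{-q_\theta(x,y)}\,dx\,dy\ \le\ n\,\tau(\theta). \tag{10}$$
Hence $(s/\theta)^nZ(\theta)$ is nonincreasing on $]0,\pi[$.

The Gaussian pair $(G/s,\,G_\theta/s)$ has covariance matrix
$$\frac1{s^2}\begin{bmatrix}\mathrm{Id}&-c\,\mathrm{Id}\\-c\,\mathrm{Id}&\mathrm{Id}\end{bmatrix}=\begin{bmatrix}\mathrm{Id}&c\,\mathrm{Id}\\c\,\mathrm{Id}&\mathrm{Id}\end{bmatrix}^{-1},$$
so its density is
$$(2\pi)^{-n}s^n\,e^{-q_\theta(x,y)}. \tag{11}$$
Since $K$ and $L$ are invariant under dilations, $p_{K,L}(\theta)=(2\pi)^{-n}s^nZ(\theta)$. This proves the monotonicity on $]0,\pi[$. It extends to $\theta=\pi$, because $G_\theta\to G$ as $\theta\to\pi$ and the boundary of $L$ has measure zero. Comparing the values at $\pi/2$ and $\pi$ gives (2). $\square$

For a solid cone $K$, let $m_K=\mathbf E[\,G\mid G\in K\,]$ be its Gaussian barycenter. At $\theta=\pi/2$ the integral in (10) factorizes, and we obtain the following bound.

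**Corollary 3.1.** *If $K,L$ are solid cones in $\mathbb R^n$ with $K^+\subset L$, then $\langle m_K,m_L\rangle\le 2n/\pi$. Equality holds for $K=L=\mathbb R^n_+$.*

### 3.2 Superdual cones

For a solid superdual cone, the choice $L=K$ in (2) already gives $\omega(K)\ge2^{-n}$. The equality case requires the inradius. We shall use the equivalence
$$e+r\mathbb B_n\subset K\iff\langle e,v\rangle\ge r\|v\|\ \text{ for all }v\in K^+. \tag{12}$$
The first lemma is a case of the spherical Jung theorem [9]. We include its short proof.

**Lemma 3.2.** *A superdual cone $K\ne\mathbb R^n$ is solid and satisfies $\rho(K)\ge1/\sqrt n$. If equality holds, then $K$ is orthogonal.*

*Proof.* The compact set $T=K^+\cap\mathbb S^{n-1}$ is nonempty, and any two of its points have a nonnegative inner product. Let $z$ be the point of least norm in the convex hull of $T$. Write it as a convex combination $z=\sum_{i=1}^m\lambda_iv_i$ with $\lambda_i>0$ and $v_i\in T$. Then
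$$\|z\|^2\ \ge\ \sum_{i=1}^m\lambda_i^2\ \ge\ 1/m. \tag{13}$$
In particular $z\neq0$. By minimality, $\langle z,v\rangle\ge\|z\|^2$ for all $v\in T$. This forces every $v_i$ to lie in the hyperplane $\langle z,\cdot\rangle=\|z\|^2$. By Carathéodory's theorem in that hyperplane, we may take $m\le n$. Now (12), with $e=z/\|z\|$, shows that $K$ is solid and $\rho(K)\ge\|z\|\ge1/\sqrt n$.

If $\rho(K)=1/\sqrt n$, then $m=n$ and both inequalities in (13) are equalities. So $v_1,\dots,v_n$ are orthonormal. The cone $O$ that they generate satisfies $O\subset K^+\subset K\subset O^+=O$. $\square$

The second lemma bounds the probability that a small rotation moves $G$ out of the cone. Its proof uses the rotation argument of Maurey and Pisier [17], applied to sets as in [15].

**Lemma 3.3.** *Let $K\ne\mathbb R^n$ be a solid cone and let $0\le\alpha<\pi$. Then*
$$p_{K,K}(\pi-\alpha)\ \ge\ \omega(K)\Big(1-\frac{\alpha\,\|m_K\|}{\sqrt{2\pi}\,\rho(K)}\Big).$$

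*Proof.* Let $e$ be the incenter of $K$, and let $h=\exp(-U_{K,k})$. The function $h$ is of class $C^1$. Its gradient is bounded and, by (9), takes values in $K^+$. From (12) and Gaussian integration by parts,
$$\rho(K)\,\mathbf E\|\nabla h(G)\|\ \le\ \mathbf E\langle e,\nabla h(G)\rangle=\mathbf E\big[h(G)\langle e,G\rangle\big].$$
Put $R(t)=(\cos t)\,G+(\sin t)\,G'$. For every $t$, the vectors $R(t)$ and $R'(t)$ are independent standard Gaussians. Therefore
$$\mathbf E\big(h(G)-h(R(\alpha))\big)_+\le\int_0^\alpha\mathbf E\big(-\langle\nabla h(R(t)),R'(t)\rangle\big)_+dt=\frac{\alpha}{\sqrt{2\pi}}\,\mathbf E\|\nabla h(G)\| .$$
Combine the two estimates and let $k\to\infty$. Since $R(\alpha)=G_{\pi-\alpha}$, dominated convergence gives
$$\omega(K)-p_{K,K}(\pi-\alpha)\ \le\ \frac{\alpha}{\sqrt{2\pi}\,\rho(K)}\,\omega(K)\,\langle e,m_K\rangle .$$
Finally, $\langle e,m_K\rangle\le\|m_K\|$. $\square$

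*Proof of Theorem 1.2.* By Lemma 3.2, $K$ is solid and $1\le\kappa\le\sqrt n$. So $t=(\kappa-1)/n$ belongs to $[0,1/4]$. Corollary 3.1 gives $\|m_K\|\le\sqrt{2n/\pi}$. Lemma 3.3, with $\alpha=\pi t$, then yields
$$p_{K,K}\big(\pi(1-t)\big)\ \ge\ \omega(K)\Big(1-\frac{nt}{\kappa}\Big)=\frac{\omega(K)}{\kappa}.$$
Apply Theorem 1.4 to the angles $\pi/2\le\pi(1-t)$. Since $(1-t)^{-n}\ge e^{nt}$,
$$2^n\,\omega(K)^2\ \ge\ (1-t)^{-n}\,p_{K,K}\big(\pi(1-t)\big)\ \ge\ \frac{e^{\kappa-1}}{\kappa}\,\omega(K).$$
Division by $\omega(K)>0$ proves the first inequality in (1). The second one is $e^{\kappa-1}\ge\kappa$, which is strict unless $\kappa=1$.

Thus $\omega(K)=2^{-n}$ implies $\kappa=1$, and $K$ is orthogonal by Lemma 3.2. Conversely, every orthogonal cone has solid angle $2^{-n}$. $\square$

**Example 3.4.** The self-dual cone of Barker and Foran [3], examined in [11, Example 2.3], is generated by $(1,\pm1,1)$, $(0,\pm1,1)$ and $(-1,0,1)$. The corresponding spherical pentagon has perimeter $2\pi/3+2\arccos(1/3)$. The area of a convex spherical polygon equals $2\pi$ minus the perimeter of its dual. Hence the solid angle is
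$$\frac13-\frac{\arccos(1/3)}{2\pi}\approx0.137,$$
compared with $0.125$ for the octant.

### 3.3 Spherical bodies of given width

Let $n\ge2$. A *spherical convex body* is a set $K\cap\mathbb S^{n-1}$, where $K$ is a solid cone containing no line. Two hemispheres with poles $v\ne\pm w$ intersect in a lune of thickness $\pi-\arccos\langle v,w\rangle$. The *minimal width* of a body is the least thickness of a lune containing it. The body has *constant width* $d$ if, for each supporting hemisphere, the thinnest such lune formed with that hemisphere has thickness $d$ (cf. [14]).

**Corollary 3.5.** *A spherical convex body of minimal width at least $\pi/2$ covers at least the fraction $2^{-n}$ of $\mathbb S^{n-1}$. Equality holds exactly for the regular simplices of edge length $\pi/2$. These simplices are also the only bodies of least volume among those of constant width $\pi/2$.*

*Proof.* The poles of the hemispheres containing $K\cap\mathbb S^{n-1}$ are the unit vectors of $K^+$. So the minimal width is at least $\pi/2$ exactly when $\langle v,w\rangle\ge0$ for all $v,w\in K^+$, that is, when $K^+\subset K$. Theorem 1.2 applies. For the last assertion, note that the simplex cut out by an orthogonal cone has constant width $\pi/2$. Indeed, every boundary point of that cone is orthogonal to one of its generators. $\square$

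### 3.4 Nonnegatively correlated Gaussian vectors

If a centered Gaussian vector in $\mathbb R^m$ has nonnegative correlations, Slepian's lemma shows that all its components are nonnegative with probability at least $2^{-m}$. The number of components can be replaced by the rank.

**Corollary 3.6.** *Let $(\xi_1,\dots,\xi_m)$ be a centered Gaussian vector whose covariance matrix has nonnegative entries and rank at most $n$. Then*
$$\mathbf P(\xi_1\ge0,\dots,\xi_m\ge0)\ \ge\ 2^{-n}.$$

*Proof.* We may write $\xi_i=\langle v_i,G\rangle$ with $v_i\in\mathbb R^n$ and $\langle v_i,v_j\rangle\ge0$. The probability in question is the solid angle of $K=\{x:\langle v_i,x\rangle\ge0\text{ for all }i\}$. The cone $K^+$ is generated by the $v_i$, which belong to $K$. So either $K=\mathbb R^n$ or Theorem 1.2 applies. $\square$

**Remark 3.7.** Let $P\subset\mathbb R^n$ be finite. Suppose that $x\in P$ satisfies $\langle y-x,z-x\rangle\ge0$ for all $y,z\in P$. By Corollary 3.6, the function $\langle G,\cdot\rangle$ attains its minimum over $P$ at $x$ with probability at least $2^{-n}$. The minimizer is almost surely unique, so $P$ has at most $2^n$ such points. Thus Theorem 1.2 is a local strengthening of the Danzer–Grünbaum theorem [8], which bounds by $2^n$ the size of a set without obtuse angles.

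## 4 Convex functions

### 4.1 Conjugate pairs

A general convex function is not invariant under dilations. We compensate by letting the potentials depend on $\theta$, in such a way that the terms $W$ and $M$ in (8) cancel.

*Proof of Theorem 1.5.* Put $g(y)=f^*(-y)$. Then $g^*(w)=f(-w)$, and Fenchel's inequality reads
$$\langle v,w\rangle\ \ge\ -f^*(v)-g^*(w)\qquad\text{for all }v,w\in\mathbb R^n. \tag{14}$$
Consider the Moreau envelope $f_k(x)=\inf_z\{f(z)+\frac k2\|x-z\|^2\}$, and define $g_k$ in the same way. These functions are potentials, and they increase pointwise to $f$ and $g$ as $k\to\infty$ (see [4, Chapter 12]). Since $f_k^*\ge f^*$ and $g_k^*\ge g^*$, inequality (14) remains true for $f_k,g_k$. Moreover,
$$f_k^*(\nabla f_k(x))=\langle x,\nabla f_k(x)\rangle-f_k(x),$$
and similarly for $g_k$. Hence the pair $(f_k,g_k)$ satisfies (7) with $\varepsilon=1$.

For $\theta\in\,]0,\pi[$ define
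$$\beta=\frac{\pi^2(1-c)}{4\theta^2},\qquad\lambda=\frac{\pi(1-c)}{2\theta s},\qquad U(x)=\beta f_k(x/\lambda),\qquad V(y)=\beta g_k(y/\lambda).$$
The pair $(U,V)$ satisfies (7) with $\varepsilon=\beta/\lambda^2=s^2/(1-c)$. Put $\delta=\frac2\theta-\frac{s}{1-c}$. Direct computation gives
$$\varepsilon\,\frac{2-2c-\theta s}{\theta s^2}=\delta,\qquad\frac{\beta'}{\beta}=-\delta,\qquad\frac{\lambda'}{\lambda}=\tau-\delta ,$$
where primes denote derivatives in $\theta$.

Let $Z(\theta)=\int_{\mathbb R^{2n}}e^{-H}\,dx\,dy$. Locally uniformly in $\theta$, the integrand has Gaussian decay and $\partial_\theta H$ grows at most quadratically. We may therefore differentiate under the integral sign. By Proposition 2.4,
$$\begin{aligned}
\frac{Z'}{Z}&=s\,\mathbf E_H\langle x,y\rangle-\frac{\beta'}{\beta}M+\frac{\lambda'}{\lambda}W\\
&\le\tau\,(n-W)+\delta\,(W-M)+\delta M+(\tau-\delta)W\ =\ n\tau .
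\end{aligned}$$
So $\theta^{-n}P(\theta)$ is nonincreasing, where, by (11),
$$P(\theta)=(2\pi)^{-n}s^nZ(\theta)=\mathbf E\exp\Big(-\beta f_k\Big(\frac{G}{\lambda s}\Big)-\beta g_k\Big(\frac{G_\theta}{\lambda s}\Big)\Big).$$

At $\theta=\pi/2$ we have $\beta=\lambda s=1$ and $G_\theta=G'$. As $\theta\to\pi$ we have $\beta\to1/2$, $\lambda s\to1$ and $G_\theta\to G$. Fatou's lemma gives
$$2^n\,\mathbf E\,e^{-f_k(G)}\ \mathbf E\,e^{-g_k(G)}\ \ge\ \mathbf E\,e^{-[f_k(G)+g_k(G)]/2}\ \ge\ \mathbf E\,e^{-[f(G)+g(G)]/2}.$$
Let $k\to\infty$. The integrands on the left are dominated by $e^{-f_1(G)}$ and $e^{-g_1(G)}$, which are integrable. Since $G$ and $-G$ have the same law, (3) follows. $\square$

**Corollary 4.1.** *Let $f$ be proper, convex and lower-semicontinuous on $\mathbb R^n$, with $f^*(x)=f(-x)$ for all $x$. Then $\mathbf E\,e^{-f(G)}\ge2^{-n}$.*

*Proof.* The number $J=\mathbf E\,e^{-f(G)}$ is finite, and (3) says that $J\le2^nJ^2$. It remains to exclude $J=0$. In that case the domain of $f$ would lie in an affine hyperplane, with some normal vector $v\neq0$. The domain of $f^*$ would then contain a line parallel to $v$. This is impossible, because it is the reflection of the domain of $f$ through the origin. $\square$

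### 4.2 Bodies of constant quadratic width

Corollary 4.1 yields a sharp theorem of Blaschke–Lebesgue type in Euclidean space. The usual width $h_C(u)+h_C(-u)$, where $h_C$ is the support function of $C$, is replaced by its quadratic analogue.

**Corollary 4.2.** *Let $C\subset\mathbb R^n$ be a compact convex set containing the origin, and suppose that $h_C(u)^2+h_C(-u)^2=1$ for every unit vector $u$. Then*
$$\operatorname{vol}(C)\ \ge\ 2^{-n}\operatorname{vol}(\mathbb B_n).$$
*The bound is attained by $C=\mathbb R^n_+\cap\mathbb B_n$.*

*Proof.* The function $\psi=h_C^2/2$ is convex, and $\psi^*$ is half the square of the gauge of $C$ (see [18, Section 15]). Put $f=\psi^*-\frac12\|\cdot\|^2$. By hypothesis,
$$\psi(-y)=\tfrac12\|y\|^2-\psi(y)=\inf_x\big\{f(x)+\tfrac12\|y-x\|^2\big\}.$$
Taking conjugates gives $\psi^*(-z)=f^*(z)+\frac12\|z\|^2$, that is, $f(-z)=f^*(z)$. In particular $f$ is convex and lower-semicontinuous. It is proper, since it never takes the value $-\infty$ and $f(0)=0$. Corollary 4.1 now gives
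$$2^{-n}\ \le\ (2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\psi^*(x)}\,dx=\frac{\operatorname{vol}(C)}{\operatorname{vol}(\mathbb B_n)} .$$
For $C=\mathbb R^n_+\cap\mathbb B_n$, the number $h_C(u)$ is the norm of the positive part of $u$, so the hypothesis is satisfied. $\square$

## 5 By way of conclusion

Any two vectors of a self-dual cone make an angle of at most $\pi/2$. By the spherical isodiametric inequality [7], the solid angle of such a cone is at most that of the Lorentz cone $\Lambda_n$. Together with Theorem 1.2, this identifies both extremes of the volume. Table 1 places them next to the extremes of the two coefficients studied in [11].

| Coefficient | Least value | Greatest value |
|---|---|---|
| Inradius | $1/\sqrt n$, for $\mathbb R^n_+$ | $1/\sqrt2$, for $\Lambda_n$ |
| Circumradius | $1/\sqrt2$, for $\Lambda_n$ | $\sqrt{1-1/n}$, for $\mathbb R^n_+$ |
| Solid angle | $2^{-n}$, for $\mathbb R^n_+$ | $\omega(\Lambda_n)$, for $\Lambda_n$ |

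*Table 1: Extreme values over the self-dual cones of $\mathbb R^n$, $n\ge2$. The least solid angle is the new entry.*

Several questions remain. We have not determined all the equality cases in (2) and (3), and we do not claim that the factor $e^{\kappa-1}/\kappa$ in (1) is optimal for $\kappa>1$. Our results also do not settle the Blaschke–Lebesgue problem for spherical widths other than $\pi/2$, or for the ordinary width in Euclidean space.
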